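\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\mat}[1]{\ensuremath{\mathbf{#1}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{The Cost of Ignoring the Relay in the Gaussian Interference Relay Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The two user Gaussian interference channel with a strictly causal full-duplex relay and nonnegative gains is compared with the same channel without the relay. Suppose that each source-relay gain is at most $\gamma$ times the cross gain of that source, and that each relay-destination gain is at most $\eta$ times the smaller of the two other gains at that destination. It is shown that the two capacity regions, both unknown in general, differ by at most $\frac12\log(1+\gamma^2)+\log(1+\eta)$ bits per user at every SNR. Thus the value of a relatively weak relay vanishes uniformly in the SNR, although the capacities of its links are unbounded. A transmit strategy based on an unstable relay filter shows that the bound is within $0.3$ bit of the worst case over such channels. The bound equals the worst case in the limits $\gamma\to0$ and $\eta\to0$, and for all $\gamma,\eta$ if the relay can send a separate signal to each destination. With three users, an arbitrarily weak relay can give an unbounded gain.
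\end{abstract}

\section{Introduction}

A relay can help two interfering links by strengthening the desired signals, by forwarding interference, or by cancelling it. Each of these requires coordination, so it is useful to know how much is lost when the relay is switched off.

The basic model for this question is the interference channel (IC) with a full-duplex relay (IC-FDR). Inner and outer bounds for it were given in \cite{SE,MDG,TY,CS10}. Chaaban and Sezgin \cite{CS10} considered the symmetric channel with direct, cross, source-relay and relay-destination gains $h_d,h_c,h_{sr},h_r$. For $h_r\le\min\{h_d,h_c\}$, they found that a Han-Kobayashi scheme which ignores the relay is within
\begin{equation}\label{old}
1.5+\tfrac12\log\left(1+h_{sr}^2/h_c^2\right)
\end{equation}
bits of the symmetric capacity. The generalized degrees of freedom of the symmetric channel were later determined in \cite{CS12,GCS}. They give the benefit of the relay up to $o(\log \mathrm{SNR})$, and show that some dependence on $h_{sr}/h_c$ is unavoidable. Constant-gap results are known for a relay that hears only one source \cite{BPY} and for an out-of-band relay with weak incoming links \cite{ZY}.

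These results compare an explicit scheme with an explicit converse, and leave a gap even when the relay is absent. The capacity of the IC itself is unknown, and Gaussian Han-Kobayashi coding has recently been reported to be suboptimal \cite{Wyd}. One could instead charge the relay the capacity of its links, as in edge removal arguments \cite{HEJ}, but this charge grows with the SNR. Neither approach answers the following question: \emph{if the relay links are weak relative to the other links, is the loss from ignoring the relay close to zero at every SNR?}

In this paper, we show that it is, by comparing the two capacity regions directly. From an arbitrary code for the IC-FDR we build a multi-letter Han-Kobayashi scheme for the IC, in which each source simulates its own part of the relay's observation. The result covers asymmetric gains and the whole region. For the loss relative to the capacity of the IC, it replaces the constant $1.5$ in \eqref{old} by $\log(1+h_r/\min\{h_d,h_c\})$. For example, a relay whose links are all at least $20$ dB below the other links is worth less than $0.15$ bit per user at any SNR.

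We also give a transmit strategy which shows that the second term of \eqref{old} is exact in the worst case. This holds however small $h_r/h_c>0$ is, and even when the relay hears the interference less well than the receiver does. Finally, we show that the comparison fails for a relay without delay and for three users.

Logarithms are to base 2, $C(x)=\frac12\log(1+x)$, and $x^+=\max\{x,0\}$. A capital letter without a time index denotes a whole block. When $i$ and $j$ appear together, $\{i,j\}=\{1,2\}$.

\section{Model}

We use the model of \cite{CS10}. At time $k$,
\begin{align*}
y_j(k)&=h_{jj}x_j(k)+h_{ij}x_i(k)+h_{rj}x_r(k)+z_j(k),\qquad j=1,2,\\
y_r(k)&=h_{1r}x_1(k)+h_{2r}x_2(k)+z_r(k).
\end{align*}
The direct and cross gains are positive and the relay gains are nonnegative. All noise samples are independent $\mathcal N(0,1)$. The sources encode independent uniform messages, and the relay is strictly causal, $x_r(k)=f_k(y_r^{k-1})$. A code of length $n$ satisfies $\mathbb E\|X_l\|^2\le nP$ for $l\in\{1,2,r\}$. The capacity region under average error probability is $\mathcal C$. The capacity region with $X_r=0$ is $\mathcal C^{IC}$.

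\begin{definition}
The \emph{loss} $\Delta$ is the smallest $\delta\ge0$ such that $((R_1-\delta)^+,(R_2-\delta)^+)\in\mathcal C^{IC}$ for all $(R_1,R_2)\in\mathcal C$.
\end{definition}

We also consider a \emph{two-output relay}. It forms two strictly causal signals $X_{r1},X_{r2}$ from $Y_r$, each of power at most $P$, and receiver $j$ hears $h_{rj}X_{rj}$ in place of $h_{rj}X_r$.

The channel is symmetric if $h_{jj}=h_d$, $h_{ij}=h_c$, $h_{jr}=h_{sr}$ and $h_{rj}=h_r$ for both $j$. We write $R_s$ and $R_s^{IC}$ for the largest $R$ with $(R,R)$ in $\mathcal C$ and in $\mathcal C^{IC}$, respectively.

\section{Known Bounds}

We use the compact form of the Han-Kobayashi region, applied to blocks of $n$ channel uses.

\begin{lemma}[\cite{HK,CMGE}]\label{LHK}
Let $(U_1,X_1)$ and $(U_2,X_2)$ be independent, with $X_j\in\mathbb R^n$ and $\mathbb E\|X_j\|^2\le nP$. Let $Y_1,Y_2$ be the outputs of the IC, and put
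\begin{align*}
a_j&=I(X_j;Y_j|U_1,U_2),& d_j&=I(X_j;Y_j|U_i),\\
e_j&=I(X_j,U_i;Y_j|U_j),& g_j&=I(X_j,U_i;Y_j).
\end{align*}
Then $\mathcal C^{IC}$ contains every nonnegative pair that satisfies, for $j=1,2$,
\[
nR_j\le d_j,\qquad n(R_1+R_2)\le\min\{g_j+a_i,\ e_1+e_2\},\qquad n(2R_j+R_i)\le g_j+a_j+e_i.
\]
\end{lemma}

The next two bounds are needed only in the gap analysis.

\begin{lemma}[\cite{ETW}]\label{LETW}
$R_s^{IC}\le C\left(h_c^2P+\frac{h_d^2P}{1+h_c^2P}\right)$.
\end{lemma}

\begin{lemma}[Decode and forward \cite{CEG}]\label{LDF}
For every $\rho\in[0,1]$, we have $(R,0)\in\mathcal C$ with
\[
R=\min\left\{C\big((1-\rho^2)h_{1r}^2P\big),\ C\big((h_{11}^2+h_{r1}^2+2\rho h_{11}h_{r1})P\big)\right\}.
\]
\end{lemma}

\section{New Upper Bounds}

We start with two lemmas. The first replaces an arbitrary signal, such as that of the relay, by an independent Gaussian signal. The price does not depend on what the signal is added to.

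\begin{lemma}\label{Lreplace}
Let $F,W\in\mathbb R^n$ and $S$ be arbitrarily dependent, with $\mathbb E\|W\|^2\le nw^2$. Let $G\sim\mathcal N(0,\sigma^2\mat I)$ be independent of $(F,W,S)$. If the entropies are finite, then
\[
h(F+W|S)\le h(F+G|S)+nC(w^2/\sigma^2).
\]
\end{lemma}
\begin{proof}
Write $h(F+W|S)=I(F+W;F+G|S)+h(F+W|F+G,S)$. The first term is at most $I(F,W;F+G|S)=h(F+G|S)-h(G)$. The second is at most $h(W-G)\le\frac n2\log\left(2\pi e(w^2+\sigma^2)\right)$.
\end{proof}

The second lemma splits the observation of the relay into one observation for each source.

\begin{lemma}\label{Lsplit}
Let $X_1,X_2\in\mathbb R^n$ be independent and finitely supported. Let $b_1,b_2,c_1,c_2\ge0$ and $F=b_1X_1+b_2X_2+Z$. If $Z,G_0,G_1,G_2$ are independent standard Gaussian vectors, independent of the inputs, then
\[
I(X_1;F,\ c_1X_1+c_2X_2+G_0)\le I(X_1;F,\ c_1X_1+G_1,\ c_2X_2+G_2).
\]
\end{lemma}
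\begin{proof}
For $\tau\in[0,1]$ let
\[
O_\tau=\left(F,\ \sqrt\tau(c_1X_1+c_2X_2)+G_0,\ \sqrt{1-\tau}\,c_1X_1+G_1,\ \sqrt{1-\tau}\,c_2X_2+G_2\right).
\]
We must show that $I(X_1;O_1)\le I(X_1;O_0)$. Given $X_1$, the input $X_2$ is observed with total squared gain $b_2^2+c_2^2$, so $I(X_2;O_\tau|X_1)$ does not depend on $\tau$. It therefore suffices to show that $I(X_1,X_2;O_\tau)$ is nonincreasing.

Apply the I-MMSE relation \cite{GSV} to each of the last three components. In nats, and with all estimates based on $O_\tau$,
\begin{align*}
\frac{d}{d\tau}I(X_1,X_2;O_\tau)&=\tfrac12\left[\mathrm{mmse}(c_1X_1+c_2X_2)-c_1^2\,\mathrm{mmse}(X_1)-c_2^2\,\mathrm{mmse}(X_2)\right]\\
&=c_1c_2\,\mathbb E\,\mathrm{tr}\,\mathrm{Cov}(X_1,X_2|O_\tau).
\end{align*}
Given $O_\tau$, the posterior has the form $\pi(x_1,x_2)=p_1(x_1)p_2(x_2)e^{-\omega\langle x_1,x_2\rangle}$, with $p_1,p_2\ge0$ and $\omega=b_1b_2+\tau c_1c_2\ge0$. We use the two-copy argument familiar from correlation inequalities. Put $\xi=\langle x_1-x_1',x_2-x_2'\rangle$. Exchanging $x_2$ and $x_2'$ changes the sign of $\xi$ and multiplies $\pi(x_1,x_2)\pi(x_1',x_2')$ by $e^{\omega\xi}$. Hence
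\[
\mathrm{tr}\,\mathrm{Cov}(X_1,X_2|O_\tau)=\tfrac12\sum\pi(x_1,x_2)\pi(x_1',x_2')\,\xi=\tfrac14\sum\pi(x_1,x_2)\pi(x_1',x_2')\,\xi\,(1-e^{\omega\xi})\le0.\qedhere
\]
\end{proof}

We can now state the main result. Its gaps do not involve $P$.

\begin{theorem}\label{Tmain}
Choose $t>0$ and $s_1,s_2>0$ with $s_1\ge h_{1r}$ and $s_2\ge h_{2r}$. Put $\delta_j=C(t)+\max\{\beta_j,\beta_j'\}$, where
\[
\beta_j=C\!\left(\frac{s_i^2}{h_{ij}^2}\right)+C\!\left(\frac{h_{rj}^2}{t\,h_{ij}^2}\right),\qquad
\beta_j'=\min\left\{C\!\left(\frac{h_{rj}^2}{t\,h_{jj}^2}\right),\ C\!\left(\frac{h_{jr}^2}{h_{jj}^2}\Big(1+\frac{h_{ij}^2}{s_i^2}\Big)\right)\right\}.
\]
If $(R_1,R_2)\in\mathcal C$, then $((R_1-\delta_1)^+,(R_2-\delta_2)^+)\in\mathcal C^{IC}$. The same holds for a two-output relay.
\end{theorem}

\begin{proof}
Fix a code of length $n$ for the IC-FDR, with codewords $X_1,X_2$, and put $I_j=I(X_j;Y_j)$. By Fano's inequality and the closedness of $\mathcal C^{IC}$, it suffices to prove that
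\begin{equation}\label{goal}
\big((I_1/n-\delta_1)^+,(I_2/n-\delta_2)^+\big)\in\mathcal C^{IC}.
\end{equation}

\emph{Step 1: Inputs for the IC.} Take $\tilde Z_j\sim\mathcal N(0,\mat I)$ and $V_j\sim\mathcal N(0,tP\mat I)$, independent of each other and of $(X_1,X_2,Z_1,Z_2)$. Define
\[
S_j=s_jX_j+\tilde Z_j,\qquad U_j=(S_j,V_j),\qquad X_j'=X_j+V_j,\qquad r_j=I(X_j;S_j).
\]
Using a simulated channel output as a common variable is an idea of Telatar and Tse \cite{TT}. Here $S_j$ stands in for what the relay hears, and $V_j$ for what it sends.

Let $a_j,d_j,e_j,g_j$ be the quantities of Lemma \ref{LHK} for $(U_j,X_j')$. These inputs have power at most $(1+t)P$, and we remove the excess in Step 4. Put $N=h_{21}X_2+Z_1$ and $F=h_{11}X_1+N$, so that $Y_1=F+h_{r1}X_r$. Then
\begin{align*}
a_1&=h(F|S_1,S_2)-h(N|S_2),& d_1&=h(F+h_{11}V_1|S_2)-h(N|S_2),\\
e_1&=h(F+h_{21}V_2|S_1)-h(N|S_2),& g_1&\ge h(F+h_{21}V_2)-h(N|S_2),
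\end{align*}
where in $g_1$ we dropped the independent summand $h_{11}V_1$. We will show that
\begin{align}
I_j+r_i&\le g_j+n\beta_j,\label{cg}\\
I_j-r_j+r_i&\le e_j+n\beta_j,\label{ce}\\
I_j-r_j&\le a_j,\label{ca}\\
I_j&\le d_j+n\beta_j'.\label{cd}
\end{align}
We treat $j=1$. No term in \eqref{cg}--\eqref{cd} depends on how $Z_r$ is coupled to $(\tilde Z_1,\tilde Z_2)$. We may therefore take $Z_r=(h_{2r}/s_2)\tilde Z_2+Z'$, where $Z'$ is independent white Gaussian noise of variance $1-h_{2r}^2/s_2^2$. This gives
\begin{equation}\label{couple}
Y_r=h_{1r}X_1+(h_{2r}/s_2)S_2+Z'.
\end{equation}
For $j=2$ the coupling with the indices exchanged is used. Since the receivers are treated separately, the argument also covers a two-output relay.

\emph{Step 2: Causality.} We use the noise-difference genie of \cite{CS10}. Let
\[
D=S_2-(s_2/h_{21})N=\tilde Z_2-(s_2/h_{21})Z_1.
\]
Given $(X_1,Z',D)$, equation \eqref{couple} makes $Y_r(k)$ a function of $N(k)$. Thus $Y_1(k)-N(k)$ is a function of $N(1),\dots,N(k-1)$. Such a triangular map $N\mapsto Y_1$ is a bijection that preserves Lebesgue measure, and hence entropy. Therefore
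\begin{align}
h(Y_1|X_1)&\ge h(Y_1|X_1,Z',D)=h(N|D)=h(N,S_2)-h(D)\nonumber\\
&=h(N|S_2)+r_2-nC(s_2^2/h_{21}^2).\label{causal}
\end{align}

\emph{Step 3: The four inequalities.} Apply Lemma \ref{Lreplace} with $W=h_{r1}X_r$ and $G=h_{21}V_2$ to the first entropy in each of
\[
I_1=h(Y_1)-h(Y_1|X_1),\qquad I_1\le I(X_1;Y_1,S_1)=r_1+h(Y_1|S_1)-h(Y_1|X_1).
\]
Together with \eqref{causal}, this gives \eqref{cg} and \eqref{ce}.

Next, $Y_1$ is a function of $(F,Y_r)$. Let $S_1^\circ$ be $h_{1r}X_1$ plus independent standard Gaussian noise. Since $s_1\ge h_{1r}$ and $s_2\ge h_{2r}$, Lemma \ref{Lsplit} and data processing give
\begin{equation}\label{chain}
I_1\le I(X_1;F,Y_r)\le I(X_1;F,S_1^\circ,S_2)\le I(X_1;F,S_1,S_2)=r_1+a_1,
\end{equation}
which is \eqref{ca}.

For \eqref{cd} we give one bound for each term in $\beta_1'$. By independence, $I_1\le h(Y_1|S_2)-h(Y_1|X_1,S_2)$. By \eqref{couple},
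\[
h(Y_1|X_1,S_2)\ge h(Y_1|X_1,S_2,Z')=h(N|S_2).
\]
Lemma \ref{Lreplace} with $G=h_{11}V_1$ now yields $I_1\le d_1+nC(h_{r1}^2/(th_{11}^2))$. Alternatively, \eqref{chain} gives
\[
I_1\le I(X_1;F|S_2)+I(X_1;S_1^\circ|F,S_2).
\]
The first term equals $h(F|S_2)-h(N|S_2)\le d_1$. The vector $S_1^\circ-\frac{h_{1r}}{h_{11}}\big(F-\frac{h_{21}}{s_2}S_2\big)$ is white Gaussian noise of variance $1+\frac{h_{1r}^2}{h_{11}^2}\big(1+\frac{h_{21}^2}{s_2^2}\big)$. So the second term is at most $nC\big(\frac{h_{1r}^2}{h_{11}^2}(1+\frac{h_{21}^2}{s_2^2})\big)$, and \eqref{cd} follows.

\emph{Step 4: Restoring the power constraint.} Divide both $X_j'$ by $\sqrt{1+t}$. This is equivalent to adding independent noise $Z''\sim\mathcal N(0,t\mat I)$ to each output. Each of the eight quantities has the form $I(A;Y|B)$, where $Y$ is a signal plus standard Gaussian noise $Z$, and $Z$ is independent of $A$, $B$ and the signal. It decreases by
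\[
I(A;Y|Y+Z'',B)\le h(Z'')-h(Z|Z+Z'')=nC(t).
\]
Put $x_j=I_j-n\delta_j$. For the scaled inputs, \eqref{cg}--\eqref{cd} imply
\[
x_j+r_i\le g_j,\qquad x_j-r_j+r_i\le e_j,\qquad x_j-r_j\le a_j,\qquad x_j\le d_j.
\]
The terms $r_1,r_2$ can be large, but they cancel in every combination required by Lemma \ref{LHK}:
\[
x_1+x_2\le g_j+a_i,\qquad x_1+x_2\le e_1+e_2,\qquad 2x_j+x_i\le g_j+a_j+e_i.
\]
If $x_1,x_2\ge0$, this proves \eqref{goal}. Otherwise the pair in \eqref{goal} lies on an axis, and it is achievable because $x_j\le d_j\le nC(h_{jj}^2P)$.
\end{proof}

\begin{corollary}\label{C1}
Let $\gamma,\eta>0$, and suppose that
\begin{equation}\label{class}
h_{ir}\le\gamma h_{ij}\quad\text{and}\quad h_{rj}\le\eta\min\{h_{jj},h_{ij}\},\qquad j=1,2.
\end{equation}
Then $\Delta\le C(\gamma^2)+\log(1+\eta)$ for every $P$, also for a two-output relay.
\end{corollary}
\begin{proof}
Take $s_i=\gamma h_{ij}$ and $t=\eta$. Then $\beta_j\le C(\gamma^2)+C(\eta)$ and $\beta_j'\le C(\eta)$.
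\end{proof}

Relative to a direct link, it is enough that one of the two hops through the relay is weak.

\begin{corollary}\label{C2}
Let $\epsilon>0$, and suppose that for $j=1,2$,
\[
\text{(i) } h_{ir}\le\epsilon h_{ij},\qquad\text{(ii) } h_{rj}\le\epsilon h_{ij},\qquad\text{(iii) }\min\{h_{jr},h_{rj}\}\le\epsilon h_{jj}.
\]
Then $\Delta\le2\log(1+\epsilon)$ for every $P$.
\end{corollary}
\begin{proof}
Take $s_i^2=(\epsilon+\epsilon^2)h_{ij}^2$ and $t=\epsilon$. Then $\beta_j\le C(\epsilon+\epsilon^2)+C(\epsilon)$ and $\beta_j'\le C(\epsilon+\epsilon^2)$. Finally, $C(\epsilon+\epsilon^2)\le\log(1+\epsilon)$.
\end{proof}

The signs of the gains were used only in Lemma \ref{Lsplit}. If $s_j\ge\sqrt2|h_{jr}|$ for both $j$, then $Y_r$ can be simulated from $(S_1,S_2)$, and \eqref{ca} follows from data processing alone. Hence Corollary \ref{C1} holds for gains of arbitrary sign, with absolute values in \eqref{class} and $C(2\gamma^2)$ in place of $C(\gamma^2)$.

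\section{An Achievable Rate for the Symmetric IC-FDR}

We now construct a scheme that collects both gains allowed by Corollary \ref{C1}. The relay spends almost all of its power on discrete common signals, which it learns from a single sample. With the remainder it filters the private signals. Although the filter is strictly causal, it acts nearly like an instantaneous gain in all but one dimension.

Informing the relay in advance and forwarding a modulo sum are used in \cite{CS12,GCS}. Discrete inputs with interference treated as noise appear in \cite{DTD}, and the use of an unstable filter is borrowed from feedback coding \cite{Elia}. Define
\[
\kappa(\eta)=\max_{0\le\rho\le1/\sqrt2}\left[1+2\eta\rho+\eta^2(1-\rho^2)\right]=\begin{cases}(1+\eta/\sqrt2)^2,&\eta\le\sqrt2,\\ 2+\eta^2,&\eta\ge\sqrt2.\end{cases}
\]

\begin{theorem}\label{Tach}
Fix $\gamma,\eta,\theta>0$, and let $h_c=1$, $h_{sr}=\gamma$, $h_r=\eta$ and $h_d=\theta\sqrt P$. Then
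\[
\liminf_{P\to\infty}\left(R_s-\tfrac12\log P\right)\ge C(\gamma^2)+\tfrac12\log\kappa(\eta).
\]
For a two-output relay, $\kappa(\eta)$ can be replaced by $(1+\eta)^2$.
\end{theorem}

\begin{proof}
Fix a block length $L\ge3$, numbers $\lambda>1$ and $v>0$, and a large integer $m$. None of them depends on $P$. Let $\rho$ attain $\kappa=\kappa(\eta)$.

\emph{Sources.} Let $\mat T$ be the $L\times L$ matrix with $T_{kl}=-\gamma^2\lambda^{k-l}$ for $k>l$ and zeros elsewhere. Put
\[
\mat M=\mat I+\mat T,\qquad \mat\Sigma=\mat I+\gamma^{-2}\mat T\mat T^{\mathsf T},\qquad \mat K=v\,\mat M^{-1}\mat\Sigma\,\mat M^{-\mathsf T}.
\]
Note that $\det\mat M=1$. Let $\mat e$ be the first unit vector and $\mat\Pi=\mat I-\mat e\mat e^{\mathsf T}$.

Choose maps $u:\mathbb Z_m\to\mathbb R^L$ with first coordinate zero such that, for a uniform argument, $u$ has mean zero, satisfies $\mathbb E\|u\|^2<L$, and converges weakly to $\mathcal N(0,\mat\Pi)$ as $m\to\infty$. This is possible because $\mathrm{tr}\,\mat\Pi=L-1$.

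Source $j$ independently draws $B_j\sim\mathcal N(0,\mat K)$ and a uniform $J_j=(J_j',J_j'')\in\mathbb Z_m^2$. We also read $J_j$ as an integer in $\{0,\dots,q-1\}$, where $q=m^2$. The inputs are
\[
X_1=\sqrt P\,u(J_1')+P^{1/4}J_1\mat e+B_1,\qquad X_2=\sqrt P\,u(J_2')+qP^{1/4}J_2\mat e+B_2.
\]

\emph{Relay.} The first sample of $Y_r/\gamma$ is $P^{1/4}(J_1+qJ_2)$ plus Gaussian noise of fixed variance. From it, the relay obtains estimates $\hat J_1,\hat J_2$ whose error probability tends to zero as $P\to\infty$. It subtracts the estimated discrete signals from $Y_r/\gamma$, calls the result $W$, and sends
\[
X_r=\sqrt P\left[\rho\,u(\hat J_1')+\rho\,u(\hat J_2')+\sqrt{1-2\rho^2}\,u(\hat J_1''+\hat J_2'')\right]+\eta^{-1}\mat TW.
\]
This is strictly causal, since $u$ has first coordinate zero and $\mat T$ is strictly lower triangular.

Let $\bar X_r$ and $\bar Y_1$ be the signals obtained when the true indices replace the estimates, in which case $W=B_1+B_2+Z_r/\gamma$. The difference $X_r-\bar X_r$ takes at most $q^4$ values, has norm $O(\sqrt P)$, and is zero with probability tending to one. Hence $H(Y_1-\bar Y_1)\to0$ and $\mathbb E\|X_r-\bar X_r\|^2=o(P)$. The three values of $u$ in $\bar X_r$ are independent with mean zero. Thus each node uses energy $P\,\mathbb E\|u\|^2+o(P)$, which is less than $LP$ for large $P$.

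\emph{Receivers.} We code over many such blocks, and each receiver treats interference as noise. User 1 achieves $I(X_1;Y_1)/L$, and user 2 is analyzed in the same way. We have
\begin{equation}\label{three}
I(X_1;Y_1)=I(J_1,B_1;Y_1)\ge I(J_1;\bar Y_1)+h(\bar Y_1|J_1)-h(\bar Y_1|J_1,B_1)-o(1).
\end{equation}
Up to an additive function of $J_1$, the vector $\bar Y_1$ equals
\[
(\theta\sqrt P\,\mat I+\mat T)B_1+\sqrt P\,\Xi+qP^{1/4}J_2\mat e+N',
\]
where
\begin{align*}
\Xi&=(1+\eta\rho)\,u(J_2')+\eta\sqrt{1-2\rho^2}\,u(J_1''+J_2''),\\
N'&=\mat MB_2+\gamma^{-1}\mat TZ_r+Z_1\sim\mathcal N\big(0,(1+v)\mat\Sigma\big).
\end{align*}
The vector $\Xi$ is independent of $J_1$. We evaluate the three terms of \eqref{three} as $P\to\infty$.
\begin{itemize}
\item The ratio $\bar Y_1(1)/(\theta P^{3/4})$ tends to $J_1$ in probability, so $I(J_1;\bar Y_1)\to\log q$.
\item Given $J_1$, and after a shift, $\bar Y_1/\sqrt P$ is a mixture of $q$ Gaussians. Their means converge, and their common covariance converges to $\theta^2\mat K\succ0$. So $h(\bar Y_1|J_1)-\frac L2\log P\to h(\theta B_1+\Xi)$.
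\item Revealing $J_2$ gives $h(\bar Y_1|J_1,B_1)\le\log q+h(N')$.
\end{itemize}
The two terms $\log q$ cancel.

Now let $m\to\infty$. Then $\Xi$ converges weakly to $\mathcal N(0,\kappa\mat\Pi)$. We have $h(\theta B_1+\Xi)=h(\theta B_1)+I(\Xi;\theta B_1+\Xi)$, and mutual information is lower semicontinuous under weak convergence. Therefore
\begin{equation}\label{det}
\liminf_{P\to\infty}\left(R_s-\tfrac12\log P\right)\ge\frac1{2L}\log\frac{\det(\theta^2\mat K+\kappa\mat\Pi)}{\det\big((1+v)\mat\Sigma\big)}=\frac1{2L}\sum_{k=1}^L\log(\theta^2v+\kappa\mu_k)-C(v),
\end{equation}
where $\mu_1\ge\dots\ge\mu_L\ge0$ are the eigenvalues of $\mat\Sigma^{-1}\mat M\mat\Pi\mat M^{\mathsf T}$.

\emph{The filter.} Consider the subspace of dimension $L-2$ on which $x_1=0$ and $\sum_k\lambda^kx_k=0$. On it,
\[
(\mat T^{\mathsf T}x)_l=-\gamma^2\sum_{k>l}\lambda^{k-l}x_k=\gamma^2\sum_{k\le l}\lambda^{k-l}x_k.
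\]
Hence $(\mat M^{\mathsf T}x)_1=0$ and $\|\mat T^{\mathsf T}x-\gamma^2x\|\le\gamma^2\|x\|/(\lambda-1)$. As $\lambda\to\infty$, uniformly over nonzero $x$ in this subspace,
\[
\frac{x^{\mathsf T}\mat M\mat\Pi\mat M^{\mathsf T}x}{x^{\mathsf T}\mat\Sigma x}=\frac{\|x+\mat T^{\mathsf T}x\|^2}{\|x\|^2+\gamma^{-2}\|\mat T^{\mathsf T}x\|^2}\longrightarrow\frac{(1+\gamma^2)^2}{1+\gamma^2}=1+\gamma^2.
\]
By the Courant-Fischer theorem, $\liminf_{\lambda\to\infty}\mu_{L-2}\ge1+\gamma^2$. The left side of \eqref{det} is therefore at least
\[
\frac{L-2}{2L}\log\big(\kappa(1+\gamma^2)\big)+\frac1L\log(\theta^2v)-C(v).
\]
Letting $L\to\infty$ and then $v\to0$ proves the first claim.

A two-output relay sends $X_{rj}=\sqrt P\,u(\hat J_i')+\eta^{-1}\mat TW$. Then $\Xi=(1+\eta)u(J_2')$, and the same proof applies with $\kappa=(1+\eta)^2$.
\end{proof}

\section{Gap Analysis}

\subsection{The worst-case loss}

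Let $\Lambda(\gamma,\eta)$ be the supremum of $\Delta$ over all $P$ and all gains that satisfy \eqref{class}. Let $\Lambda_2(\gamma,\eta)$ be the same supremum for a two-output relay.

\begin{theorem}\label{Tworst}
For all $\gamma,\eta>0$,
\[
\Lambda_2(\gamma,\eta)=C(\gamma^2)+\log(1+\eta)
\]
and
\[
\max\left\{C(\gamma^2)+\tfrac12\log\kappa(\eta),\ \log(1+\eta)\right\}\le\Lambda(\gamma,\eta)\le C(\gamma^2)+\log(1+\eta).
\]
The two bounds on $\Lambda$ differ by at most $\frac12\log\frac32<0.3$. All of these statements remain true if the suprema are restricted to symmetric channels.
\end{theorem}
\begin{proof}
The upper bounds are Corollary \ref{C1}. The channels of Theorem \ref{Tach} satisfy \eqref{class} for large $P$. For them, Lemma \ref{LETW} gives $R_s^{IC}\le\frac12\log P+C(\theta^2)+o(1)$. Since $\Delta\ge R_s-R_s^{IC}$, letting $P\to\infty$ and then $\theta\to0$ gives the value of $\Lambda_2$ and the first lower bound on $\Lambda$.

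For the second lower bound, take $h_d=1$, $h_r=\eta$, $h_{sr}=\gamma h_c$ and $h_c\to\infty$. By Lemma \ref{LDF} with $\rho$ close to one, user 1 can approach $C((1+\eta)^2P)$. Without the relay its rate is at most $C(P)$. Now let $P\to\infty$.

It remains to check that $(1+\eta)^2\le\frac32\kappa(\eta)$. For $\eta\ge\sqrt2$ this is equivalent to $(\eta-2)^2\ge0$. For $\eta\le\sqrt2$ it follows because $(1+\eta)^2/\kappa(\eta)$ is increasing there.
\end{proof}

\begin{corollary}
$\lim_{\eta\to0}\Lambda(\gamma,\eta)=C(\gamma^2)$ and $\lim_{\gamma\to0}\Lambda(\gamma,\eta)=\log(1+\eta)$.
\end{corollary}

Thus the non-universal term in \eqref{old} is exactly the worst-case value of a relay whose outgoing links become negligible relative to the others.

\subsection{Necessity of the assumptions}

\emph{The three ratios.} For any $\epsilon>0$, the loss is unbounded if one condition of Corollary \ref{C2} is dropped. For (i), use the channels of Theorem \ref{Tach} with $\eta=\epsilon$ and large $\gamma$. For (ii), use them with $\gamma=\epsilon$ and large $\eta$. In both cases (iii) holds for large $P$. For (iii), take $h_d=1$, $h_r=h_{sr}=\epsilon h_c$ and $h_c\to\infty$, and apply Lemma \ref{LDF} with $\rho=0$.

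\emph{Strict causality.} Take a symmetric channel with $h_d\ne h_c$ and arbitrarily small $h_r,h_{sr}>0$. A relay without delay can send $x_r(k)=-h_cy_r(k)/(h_rh_{sr})$, provided that $P$ is large and the sources reduce their power by a constant factor. This is interference neutralization (see, e.g., \cite{LJ}). It cancels both cross links and gives the sum-rate $\log P-O(1)$, whereas the sum capacity of the IC is $\frac12\log P+O(1)$ \cite{ETW}.

\emph{Two users.} For any $\epsilon>0$, consider the three user channel
\[
y_l=x_l+(x_1+x_2+x_3)+\epsilon x_r+z_l,\quad l=1,2,3,\qquad y_r=\epsilon(x_1+x_2+x_3)+z_r.
\]
Etkin and Ordentlich \cite{EO} proved that a real $K$ user IC with $K\ge3$ and nonzero rational gains has $\limsup_{P\to\infty}C_\Sigma/(\frac12\log P)<K/2$, where $C_\Sigma$ is the sum capacity. This applies to the channel above without its relay.

With the relay and $P\ge\epsilon^{-2}$, let the sources transmit in one slot, and let the relay alone send $y_r/(2\epsilon)$ in the next. Then $y_l(1)-(2/\epsilon)y_l(2)$ is $x_l$ plus Gaussian noise of variance $1+5/\epsilon^2$. The sum-rate $\frac32C\big(P/(1+5/\epsilon^2)\big)$ is achievable. Hence the gain from the relay grows in proportion to $\log P$, however small $\epsilon$ is.

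\section{Conclusion}

We have bounded the loss from ignoring a strictly causal relay in the two user Gaussian IC without determining either capacity region. For nonnegative gains satisfying \eqref{class}, the loss is at most $C(\gamma^2)+\log(1+\eta)$ bits per user at every SNR. This is the exact worst case for a two-output relay. For the ordinary relay it is exact when either parameter tends to zero. When both are positive, we have determined the worst case only to within $0.3$ bit, and its exact value remains open.

\end{document}
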